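# SHARP LOCAL AND GLOBAL CONVERGENCE CONDITIONS FOR THE UNSYMMETRIC SOR–NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unsymmetric SOR–Newton method with parameters $\sigma,\omega$ is studied for systems whose Jacobian is diagonally dominant with ratio at most $\varepsilon<1$. The exact local convergence area for this class is found. Global convergence conditions are proved when the dominance holds everywhere and each $\partial f_i/\partial x_i$ varies by at most a factor $\kappa$ as $x_i$ varies. For $\sigma=\omega\ge1$ these conditions are necessary and sufficient for the class, taken over all dimensions. For $\kappa=1$ they reduce to $\omega<2$, $\omega\le\varepsilon^{-1/2}$. The global theorem of Cvetković and Krejić for the modified method is also strengthened.

*AMS Mathematics Subject Classification:* 65H10, 65F10

*Key words and phrases:* Nonlinear systems, relaxation methods, diagonal dominance, exact convergence area.

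## 1. Introduction

Let $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, and consider the system $F(x)=0$. The unsymmetric SOR–Newton (USSORN) method, with real parameters $\sigma,\omega\ne0$, alternates a forward and a backward sweep:

$$y_i^k=x_i^k-\sigma\frac{f_i}{\partial_if_i}(y_1^k,\dots,y_{i-1}^k,x_i^k,\dots,x_n^k),\quad i=1,\dots,n,\tag{1}$$

$$x_i^{k+1}=y_i^k-\omega\frac{f_i}{\partial_if_i}(y_1^k,\dots,y_i^k,x_{i+1}^{k+1},\dots,x_n^{k+1}),\quad i=n,\dots,1.\tag{2}$$

All norms are maximum norms, $E$ is the identity matrix, and

$$\tau=\tau(\sigma,\omega)=1-(1-\sigma)(1-\omega),$$

$$K=\max\{|\tau|,|2\sigma-\tau|,|2\omega-\tau|\}=\max\{|\omega|+|\sigma||1-\omega|,\ |\sigma|+|\omega||1-\sigma|\}.$$

Cvetković and Krejić [3, Theorem 1] proved local convergence when the Jacobian at the solution has dominance ratio $\varepsilon<1$. Their area can be written as

$$\mathcal O(\varepsilon)=\{(\sigma,\omega):\ \varepsilon K<1-|1-\tau|\}.\tag{3}$$

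They proved global convergence for almost linear systems and a modified method with constant denominators [3, Theorems 2 and 3].

For linear systems with H-matrices and $\sigma=\omega$, the interval $0<\omega<2/(1+\varepsilon)$ is due to Alefeld and Varga [1]. The exact interval is due to Neumaier and Varga [9]; see also [4]. Nonlinear global convergence has been studied under diagonal dominance by Moré [8], for SSOR by Alefeld and Volkmann [2], and for mildly nonlinear and convex problems in [5], [6].

Estimating the two sweeps separately gives $\omega<2/(1+\varepsilon)$. We know of no earlier result that passes this bound globally for general diagonally dominant nonlinear systems.

Section 2 extends the Neumaier–Varga theorem to two parameters. Section 3 contains the main results, which concern global convergence. For $\sigma=\omega\in(1,2)$ and $f_i$ affine in $x_i$, but possibly nonlinear in the other unknowns, the conditions compare as follows.

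| Result | Condition |
|---|---|
| Local, sufficient [3] | $\varepsilon\omega^2<1-(\omega-1)^2$ |
| **Global, exact** (Theorem 3) | $\varepsilon\omega^2\le1$ |
| Local, exact ([9], Theorem 1 below) | $\varepsilon\omega^2\le1+(\omega-1)^2$ |

Here "exact" means necessary and sufficient for the whole class, in all dimensions. For unequal parameters greater than one, we bound the global threshold from both sides but do not determine it.

## 2. Local convergence

Let $F(x^*)=0$, and write $F'(x^*)=D(E-L-U)$, where $D$ is diagonal and nonsingular, and $L,U$ are strictly lower and upper triangular. If $F$ is $C^1$ near $x^*$, the iteration map has at $x^*$ the derivative [3], [10]

$$S=(E-\omega U)^{-1}((1-\omega)E+\omega L)(E-\sigma L)^{-1}((1-\sigma)E+\sigma U).$$

By Ostrowski's theorem [10], $x^*$ is a point of attraction if $\rho(S)<1$.

**Theorem 1.** *Let $0<\varepsilon<1$. The point $x^*$ is a point of attraction for every $n$ and every such $F$ with $\|L+U\|\le\varepsilon$ if and only if*

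$$0<\tau<\frac2{1+\varepsilon},\qquad \varepsilon K\le2-\tau.\tag{4}$$

*Proof.* For $n=1$ we have $S=1-\tau$, so $0<\tau<2$ is necessary. Assume this, and let $|\lambda|\ge1$. The equation $Sx=\lambda x$ means that, for some $y$,

$$y=(1-\sigma)x+\sigma(Ly+Ux),\qquad \lambda x=(1-\omega)y+\omega(Ly+\lambda Ux).$$

Equivalently,

$$x=h_1Ly+h_2Ux,\qquad y=h_3Ly+h_4Ux,\tag{5}$$

where

$$(h_1,h_2,h_3,h_4)=\frac{(\tau,\ \omega\lambda+\tau-\omega,\ \sigma\lambda+\tau-\sigma,\ \tau\lambda)}{\lambda-1+\tau}.$$

Each $h_j$ maps $\{|\lambda|\ge1\}\cup\{\infty\}$ onto a point or a disc with real diameter joining $h_j(1)=1$ and $h_j(-1)$. Hence (4) gives

$$|h_1|,|h_4|<1/\varepsilon,\qquad |h_2|,|h_3|\le1/\varepsilon.$$

Suppose (5) has a solution with $\max\{\|x\|,\|y\|\}=1$. If $\|x\|=1$, take the largest $i$ with $|x_i|=1$. By (5), $x_i$ is a combination of the numbers $h_1y_j$ $(j<i)$ and $h_2x_j$ $(j>i)$, with total absolute weight at most $\varepsilon$. All these numbers have modulus less than $1/\varepsilon$, a contradiction. If $\|y\|=1$, argue in the same way with the smallest $i$ for which $|y_i|=1$. Thus $\rho(S)<1$.

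For necessity we use linear systems with cyclic matrices, in the spirit of [9]. Put $\lambda=-1$, so that $h_4=-h_1=\tau/(2-\tau)$ and $h_2=(2\omega-\tau)/(2-\tau)$. Let the only nonzero entries of $U$ and $L$ be

$$U_{i,i+1}=\varepsilon\quad(i<n),\qquad L_{n1}=-\frac1{\varepsilon h_4^2(\varepsilon h_2)^{n-2}}.$$

Then (5) has a solution with $x_i=(\varepsilon h_2)^{n-i}$, so $-1$ is an eigenvalue of $S$.

If $\tau\ge2/(1+\varepsilon)$, then $|L_{n1}|\le\varepsilon$ for $n=2$. If $\varepsilon|2\omega-\tau|>2-\tau$, then $|L_{n1}|\le\varepsilon$ for large $n$. The remaining case, $\varepsilon|2\sigma-\tau|>2-\tau$, follows by symmetry: reversing the order of the unknowns and interchanging $\sigma,\omega$ preserves the spectrum of $S$. □

## 3. Global convergence

For $0<\varepsilon<1$ and $\kappa\ge1$, let $\mathcal F(\varepsilon,\kappa)$ be the class of $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, such that for all $i$ and $x$:

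- $\partial_if_i(x)\ne0$ and $\sum_{j\ne i}|\partial_jf_i(x)|\le\varepsilon|\partial_if_i(x)|$;
- $|\partial_if_i(z)|\le\kappa|\partial_if_i(x)|$ whenever $z$ differs from $x$ only in the $i$-th coordinate.

Dominance with fixed positive weights reduces to this case by scaling the unknowns.

The equation $f_i(x)=0$ has exactly one solution $x_i=\varphi_i(x_{<i},x_{>i})$. The implicit function theorem gives $\sum_j|\partial_j\varphi_i|\le\varepsilon$. So $\varphi$ is a contraction, and $F$ has a unique zero $x^*$.

We use the notation

$$v_i^k=\varphi_i(y^k_{<i},x^k_{>i}),\qquad w_i^k=\varphi_i(y^k_{<i},x^{k+1}_{>i}),$$

$$\Sigma=\sigma[1/\kappa,\kappa],\quad \Omega=\omega[1/\kappa,\kappa],\quad \alpha=\max_{s\in\Sigma}|1-s|,\quad\beta=\max_{t\in\Omega}|1-t|.$$

By the mean value theorem, (1) and (2) take the form

$$y_i^k=x_i^k+s_i^k(v_i^k-x_i^k),\qquad x_i^{k+1}=y_i^k+t_i^k(w_i^k-y_i^k),\tag{6}$$

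with $s_i^k\in\Sigma$ and $t_i^k\in\Omega$. If the scalar equations are solved exactly, then $s_i^k=\sigma$ and $t_i^k=\omega$. The results for $\kappa=1$ therefore also cover the nonlinear USSOR method.

### 3.1. Estimates for the increments

Put

$$\xi^k=x^{k+1}-x^k,\quad\eta^k=y^{k+1}-y^k,\quad d^k=v^{k+1}-w^k,\quad e^k=w^k-v^k.$$

Given positive vectors $X,Y$, we define $P,Q,W$ in two cases.

- *Lipschitz case:* $\varphi$ has Lipschitz constant $\varepsilon$. Take any $P_i\ge\varepsilon\max_{j<i}Y_j$ and $Q_i\ge\varepsilon\max_{j>i}X_j$, where empty maxima are zero. Put $W_i=\max\{P_i,Q_i\}$.
- *Linear case:* $\varphi(x)=(L+U)x$. Put $P=|L|Y$, $Q=|U|X$ and $W=P+Q$.

In both cases, for $T\ge0$ and $k'\in\{k,k+1\}$,

$$\begin{aligned}
|d_i^k|&\le TP_i&&\text{if }|\eta_j^k|\le TY_j\text{ for all }j<i,\\
|e_i^{k'}|&\le TQ_i&&\text{if }|\xi_j^{k'}|\le TX_j\text{ for all }j>i,\\
|d_i^k+e_i^{k'}|&\le TW_i&&\text{if both conditions hold.}
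\end{aligned}\tag{7}$$

The last line holds because $d^k+e^k=v^{k+1}-v^k$ and $d^k+e^{k+1}=w^{k+1}-w^k$. Under both conditions, it follows that $|pd_i^k+qe_i^{k'}|\le TH_i(p,q)$, where

$$H_i(p,q)=\min_{z\in\mathbb R}\{|p-z|P_i+|q-z|Q_i+|z|W_i\}.$$

**Lemma 1.** *Let $\xi^k,\eta^k,d^k,e^k,r^k,\bar r^k$ be any vector sequences satisfying (7) and*

$$\begin{aligned}
\bar r_i^k&=b_1e_i^k+b_2r_i^k,&\eta_i^k&=b_3d_i^k+b_4\bar r_i^k,\\
r_i^{k+1}&=c_1d_i^k+c_2\bar r_i^k,&\xi_i^{k+1}&=c_3e_i^{k+1}+c_4r_i^{k+1}.
\end{aligned}\tag{8}$$

*Here $b,c$ may depend on $i,k$ and lie in compact sets $B,C\subset\mathbb R^4$ with $\max_B|b_2|\cdot\max_C|c_2|<1$. Suppose there are $R_i,\bar R_i\ge0$ such that, for all $i$, $b\in B$ and $c\in C$,*

$$|b_1|Q_i+|b_2|R_i\le\bar R_i,\qquad |c_1|P_i+|c_2|\bar R_i\le R_i,\tag{9}$$

$$H_i(c_1c_4,c_3)+|c_2c_4|\bar R_i<X_i,\qquad H_i(b_3,b_1b_4)+|b_2b_4|R_i<Y_i.\tag{10}$$

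*Then $\xi^k,\eta^k,r^k$ tend to zero geometrically.*

*Proof.* Choose $\delta,\bar\delta>0$ with $\delta\max|b_2|<\bar\delta$ and $\bar\delta\max|c_2|<\delta$. Adding a small multiple of $(\delta,\bar\delta)$ to each $(R_i,\bar R_i)$ makes (9) strict and preserves (10). By compactness, all four inequalities then hold with their right sides multiplied by some $\lambda<1$.

Suppose $|\xi^k|\le TX$ and $|r^k|\le TR$. For $k=0$ this is true with a suitable $T$. Then $|e^k|\le TQ$, so $|\bar r^k|\le\lambda T\bar R$. Since

$$\eta_i^k=b_3d_i^k+b_1b_4e_i^k+b_2b_4r_i^k,$$

induction over $i=1,\dots,n$ gives $|\eta^k|\le\lambda TY$. Hence $|d^k|\le TP$ and $|r^{k+1}|\le\lambda TR$. Since

$$\xi_i^{k+1}=c_1c_4d_i^k+c_3e_i^{k+1}+c_2c_4\bar r_i^k,$$

induction over $i=n,\dots,1$ gives $|\xi^{k+1}|\le\lambda TX$. The argument now repeats with $\lambda T$ in place of $T$. □

The next lemma allows equality in the convergence conditions.

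**Lemma 2.** *In the Lipschitz case, let (8) hold with $B,C$ as above. Let $G_1,G_2$ be continuous, nondecreasing, positively homogeneous functions on $[0,\infty)^2$. Assume:*

*(a) for all $P_i,Q_i\ge0$, (9) has a nonnegative solution for which the left sides of (10) are at most $G_1(Q_i,P_i)$ and $G_2(Q_i,P_i)$, respectively;*

*(b) there are numbers $X,Y>0$ with $\varepsilon G_1(X,Y)\le X$ and $\varepsilon G_2(X,Y')<Y$ for all $0\le Y'<Y$.*

*Then the conclusion of Lemma 1 holds.*

*Proof.* Put $Y_0=0$ and choose successively

$$\max\{Y_{i-1},\varepsilon G_2(X,Y_{i-1})\}<Y_i<Y.$$

Let $X_i=X+(n+1-i)\delta$ for $i\le n+1$, and take $P_i=\varepsilon Y_{i-1}$, $Q_i=\varepsilon X_{i+1}$. For small $\delta>0$, continuity gives $G_2(Q_i,P_i)<Y_i$. Also,

$$G_1(Q_i,P_i)\le\frac{X_{i+1}}X\,\varepsilon G_1(X,Y)\le X_{i+1}<X_i.$$

So Lemma 1 applies. □

### 3.2. The USSORN method

For $\sigma,\omega>0$ and $\alpha\beta<1$, define

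$$G_1(X,Y)=\max\Big\{tX+\tau'Y-\min(t,\tau')\min(X,Y)+\tau'\beta\frac{X+\alpha Y}{1-\alpha\beta}\Big\},$$

$$G_2(X,Y)=\max\Big\{sY+\tau'X-\min(s,\tau')\min(X,Y)+\tau'\alpha\frac{Y+\beta X}{1-\alpha\beta}\Big\}.$$

The maxima are over $s\in\Sigma$, $t\in\Omega$, and $\tau'=\tau(s,t)\ge1-\alpha\beta>0$.

**Theorem 2.** *Let $F\in\mathcal F(\varepsilon,\kappa)$, and assume one of the following:*

*(a) $\Sigma\times\Omega\subset\mathcal O(\varepsilon)$;*

*(b) $\sigma,\omega>0$, $0<\alpha\beta<1$, and there are numbers $X,Y>0$ with $\varepsilon G_1(X,Y)\le X$ and $\varepsilon G_2(X,Y)\le Y$.*

*Then the iterates (1), (2) converge geometrically to $x^*$ for every $x^0$.*

*Proof.* (a) This is a direct maximum norm estimate. Translate so that $x^*=0$, and let $\lambda<1$ be the maximum of $|1-\tau|+\varepsilon K$ on $\Sigma\times\Omega$. Two consecutive steps of (6), with their respective factors $s,t$, give

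$$x_i^{k+1}=(1-\tau(s,t))x_i^k+s(1-t)v_i^k+tw_i^k,$$

$$y_i^{k+1}=(1-\tau(s,t))y_i^k+t(1-s)w_i^k+sv_i^{k+1}.$$

Suppose $\|x^k\|,\|y^k\|\le T$. The first identity gives $|x_i^{k+1}|\le\lambda T$ successively for $i=n,\dots,1$. The second then gives $|y_i^{k+1}|\le\lambda T$ for $i=1,\dots,n$.

(b) Put $r^k=v^k-x^k$ and $\bar r^k=w^k-y^k$. Omitting the index $i$, we obtain from (6)

$$\bar r^k=e^k+(1-s^k)r^k,\qquad \eta^k=s^{k+1}d^k+\tau(s^{k+1},t^k)\bar r^k,$$

$$r^{k+1}=d^k+(1-t^k)\bar r^k,\qquad \xi^{k+1}=t^{k+1}e^{k+1}+\tau(s^{k+1},t^{k+1})r^{k+1}.$$

This has the form (8), and (9) is satisfied by

$$R_i=\frac{P_i+\beta Q_i}{1-\alpha\beta},\qquad\bar R_i=\frac{Q_i+\alpha P_i}{1-\alpha\beta}.$$

For $p,q\ge0$, the choice $z=\min(p,q)$ gives

$$H_i(p,q)\le pP_i+qQ_i-\min(p,q)\min(P_i,Q_i)\le\max(p,q)W_i.\tag{11}$$

Thus condition (a) of Lemma 2 holds. Its condition (b) holds because $\alpha>0$ makes $G_2$ strictly increasing in $Y$. Hence $x^k$ converges geometrically and $r^k\to0$. By (6), $y^k$ has the same limit, and this limit is a fixed point of $\varphi$. □

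To prove necessity, we assemble a system from solutions of the scalar recursion

$$y_k=x_k+s_k(v_k-x_k),\qquad x_{k+1}=y_k+t_k(w_k-y_k),\qquad k\in\mathbb Z,$$

where $s_k\in\Sigma$ and $t_k\in\Omega$. If $\alpha\beta<1$, bounded data $s_k,t_k,v_k,w_k$ determine exactly one bounded solution, which we call a *trajectory*.

Given numbers $X\ge Y>0$, a trajectory is *admissible* if

$$v_k,w_k\in[0,X],\qquad|v_k-w_{k-1}|\le Y\qquad\text{for all }k.$$

Admissible trajectories are uniformly bounded.

**Lemma 3.** *Let $\sigma,\omega>0$, $\alpha\beta<1$, $X\ge Y>0$ and $\varepsilon\Lambda>1$. Suppose that for each $j\ge1$ some admissible trajectory has $x_j-x_0\ge\Lambda X$, and some admissible trajectory has $y_j-y_0\ge\Lambda Y$. Then (1), (2) has a nonconstant periodic orbit for some $C^\infty$ map in $\mathcal F(\varepsilon,\kappa)$.*

*Proof.* Fix positive $\varepsilon'<\varepsilon$ and $\Lambda'<\Lambda$ with $\lambda=\varepsilon'\Lambda'>1$.

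*Step 1: periodic trajectories.* Take the given trajectories for $j=1,\dots,J$. Keep their data $(w_{k-1},t_{k-1},v_k,s_k)$ for $-J<k\le J$, and repeat these with period $N=2J$. The new trajectories are admissible and periodic. On $0\le k\le J$ they differ from the old ones by $O((\alpha\beta)^{J-1})$.

Let $\mathcal B$ be the finite family of all their shifts. Every nonzero residue modulo $N$ is $\pm j$ for some $j\le J$. So, for large $J$,

$$\max_{\mathcal B}|x_k-x_{k'}|\ge\Lambda'X,\qquad\max_{\mathcal B}|y_k-y_{k'}|\ge\Lambda'Y\qquad(k\not\equiv k'\bmod N).\tag{12}$$

We need two more $N$-periodic trajectories, both with $s_k=\sigma$ and $t_k=\omega$. For the first, impose $w_{k-1}=v_k$, so that $y_k=(1-\tau)y_{k-1}+\tau v_k$. Since $\tau\ne0$, we can prescribe $N$ distinct values $y_k$. For the second, impose $w_k=v_k$, so that $x_{k+1}=(1-\tau)x_k+\tau v_k$, and prescribe $N$ distinct values $x_k$.

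Scale each of these two trajectories so that its values $v_k$ differ by at most $\lambda Y$. Let $\delta>0$ be a lower bound for the gaps between its prescribed values, valid for both.

*Step 2: the orbit.* Choose $l$ with $\lambda^{-l}X\le\varepsilon'\delta$. Assign one unknown to each trajectory in the following list:

1. the first additional trajectory;
2. the blocks $\lambda^{-|j|}\mathcal B$, in the order $j=-l,\dots,l$;
3. the second additional trajectory.

Scaling leaves $s_k,t_k$ unchanged. This defines periodic vector sequences $x^k,y^k$, both nonconstant. For each $i$, prescribe

$$\varphi_i(y^k_{<i},x^k_{>i})=v_i^k,\qquad\varphi_i(y^k_{<i},x^{k+1}_{>i})=w_i^k.\tag{13}$$

We claim that these finitely many data are $\varepsilon'$-Lipschitz. Let $i$ lie in block $j$, and compare two of the $2N$ arguments in (13), with time indices taken modulo $N$.

- Suppose their $x$-indices differ. The values differ by at most $\lambda^{-|j|}X$. By (12) applied to block $j+1$, the arguments are at distance at least $\lambda^{-|j|-1}\Lambda'X=\lambda^{-|j|}X/\varepsilon'$. For $j=l$, the last unknown gives this bound.
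- Suppose their $x$-indices agree. Then their $y$-indices differ, and the values are $w_i^{k-1}$ and $v_i^k$, which differ by at most $\lambda^{-|j|}Y$. Block $j-1$, or the first unknown if $j=-l$, gives distance at least $\lambda^{-|j|}Y/\varepsilon'$.

For the first unknown, the value depends only on the $x$-index. For the last, it depends only on the $y$-index. In both cases, block $0$ separates arguments with different values by at least $\Lambda'Y=\lambda Y/\varepsilon'$. This proves the claim.

*Step 3: the system.* Extend each value (13) as a constant to a small cube around its argument. If the cubes are small enough, the resulting function is $\varepsilon$-Lipschitz. By McShane's theorem [7], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend and mollify. We obtain a smooth $\varepsilon$-Lipschitz function $\varphi_i$ that satisfies (13) and is constant near each argument in (13).

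For the first and last unknowns, put $f_i=x_i-\varphi_i$. For any other $i$, the orbit has $2N$ points $z$ at which (1), (2) evaluate $f_i$. By Step 2, they remain distinct when the $i$-th coordinate is deleted. Let $\theta_z=s_i^k/\sigma$ or $t_i^k/\omega$, according to the step that uses $z$. Put

$$f_i(x)=x_i-\varphi_i(x)+\sum_z\chi_z(x)\,(\theta_z^{-1}-1)\,h\arctan\frac{x_i-z_i}{h}.$$

Here $0\le\chi_z\le1$ are smooth bump functions of the coordinates other than $x_i$, with $\chi_z(z)=1$. Their supports are disjoint and lie in the open sets where $\varphi_i$ is constant.

On each line in the $i$-th direction, $\partial_if_i$ either equals $1$ or lies between $1$ and a single $\theta_z^{-1}$. It therefore varies by at most the factor $\kappa$. Outside the supports, dominance follows from the Lipschitz bound. On the supports, $\sum_{j\ne i}|\partial_jf_i|=O(h)$, while $\partial_if_i\ge1/\kappa$. Thus $F\in\mathcal F(\varepsilon,\kappa)$ for small $h>0$.

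Finally, $f_i(z)/\partial_if_i(z)=\theta_z(z_i-\varphi_i(z))$. Hence $x^k,y^k$ satisfy (1), (2). □

We can now prove the main result.

**Theorem 3.** *Let $0<\varepsilon<1$, $\kappa\ge1$ and $\sigma=\omega\ge2/(\kappa+\kappa^{-1})$; this includes every $\omega\ge1$. Put $t_-=\omega/\kappa$ and $t_+=\kappa\omega$. The USSORN method converges to $x^*$ for every $F\in\mathcal F(\varepsilon,\kappa)$ and every $x^0$ if and only if*

$$t_+<2\quad\text{and}\quad\varepsilon\Phi\le1,\qquad\text{where}\quad\Phi=\max_{t\in\{t_-,t_+\}}\Big\{t+\tau(t_-,t)\frac{t_+-1}{2-t_+}\Big\}.$$

*For $\kappa=1$ and arbitrary $\sigma=\omega$, the necessary and sufficient condition is*

$$0<\omega<2,\qquad\varepsilon\omega^2\le1.$$

*Proof.* First let $t_+<2$, and put $p=t_+-1$. Since $t_-+t_+\ge2$, we have $\alpha=\beta=p\in[0,1)$. If $p=0$, then $\omega=\kappa=\Phi=1$ and Theorem 2(a) applies. Assume $p>0$.

*Sufficiency.* We have

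$$G_1(1,1)=G_2(1,1)=\max_{s,t\in[t_-,t_+]}\Big\{\max(t,\tau(s,t))+\tau(s,t)\frac p{1-p}\Big\}.$$

If $t_-\ge1$, then $\tau(s,t)\le1\le t$, and $\tau$ is nonincreasing in $s$ and affine in $t$. If $t_-<1$, then $\tau(s,t)\le\tau(t_-,t_+)\le t_+$. In both cases the maximum equals $\Phi$. Theorem 2(b) applies with $X=Y=1$.

*Necessity.* Let $\varepsilon\Phi>1$, take $X=Y=1$, and let $t$ attain the maximum defining $\Phi$. Choose $(v_k,w_k)=(1,0)$ for $k<0$ and $(v_k,w_k)=(0,1)$ for $k\ge0$. Let $(s_0,t_0)=(t_-,t)$, and let all other factors equal $t_+$. Then

$$x_0=-\frac p{1-p},\qquad x_1=(1-\tau(t_-,t))x_0+t=x_0+\Phi,$$

$$x_{k+1}=p^2x_k+1+p\qquad(k\ge1).$$

The last recursion has fixed point $1/(1-p)$, and

$$x_1\le1+p+\frac{p^3}{1-p}\le\frac1{1-p}.$$

So $x_j-x_0\ge\Phi$ for all $j\ge1$. Since $\Sigma=\Omega$ and $X=Y$, a shift by half a step gives an admissible trajectory with $y_j-y_0\ge\Phi$. Lemma 3 yields a nonconstant periodic orbit.

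Now let $t_+\ge2$. If $\omega\ge2$, the method fails for $F(x)=x$. Otherwise, replace $\kappa$ by $\kappa'<2/\omega$. As $\kappa'\uparrow2/\omega$, the assumption on $\omega$ holds and $\Phi\to\infty$. The method therefore fails on a subclass $\mathcal F(\varepsilon,\kappa')$.

Finally, let $\kappa=1$. For $1\le\omega<2$ we have $\Phi=\omega^2$. The range $0<\omega<1$ is covered by Theorem 2(a), and $\omega<0$ fails for $F(x)=x$. □

For unequal parameters, the same arguments give bounds from both sides.

**Theorem 4.** *Let $0<\varepsilon<1$, $\kappa=1$, $1<\sigma\le\omega$ and $\alpha\beta<1$, where $\alpha=\sigma-1$, $\beta=\omega-1$. Put*

$$M_+=\begin{bmatrix}1+2\beta&\alpha\beta\\1&2\alpha+\alpha\beta\end{bmatrix},\qquad M_-=\begin{bmatrix}1+2\beta-\alpha\beta^2&\alpha\beta\omega\\1-\alpha\beta&2\alpha\omega\end{bmatrix}.$$

*(a) If $\varepsilon\rho(M_+)\le1$, and in particular if $\varepsilon K\le1$, the method converges globally for every $F\in\mathcal F(\varepsilon,1)$.*

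*(b) If $\varepsilon\rho(M_-)>1$, it has a nonconstant periodic orbit for some $F\in\mathcal F(\varepsilon,1)$.*

*Proof.* Both matrices are positive, with row sums $K=1+2\beta+\alpha\beta$ and $1+2\alpha+\alpha\beta\le K$. So their spectral radii are at most $K$, and their Perron vectors $(X,Y)^T$ satisfy $X\ge Y$. For $X\ge Y$ we have $(G_1,G_2)^T=M_+(X,Y)^T$. Theorem 2(b) gives (a).

For (b), take the Perron vector of $M_-$, put $\Lambda=\rho(M_-)$, and fix $j\ge1$. Trajectories satisfy

$$x_{k+1}=\alpha\beta x_k-\beta\sigma v_k+\omega w_k,\qquad y_k=\alpha\beta y_{k-1}-\alpha\omega w_{k-1}+\sigma v_k.$$

Let $(w_{k-1},v_k)$ be $(X-Y,X)$ for $k<0$, $(X,X)$ for $k=j$, and $(0,0)$ otherwise. Then $\tau x_0=\alpha\beta\omega(X-Y)-\beta\sigma X$, which is negative because $\sigma-\alpha\omega=\tau>0$. Also $x_j=(\alpha\beta)^jx_0+\omega X$. Hence

$$x_j-x_0\ge\omega X-\tau x_0=\Lambda X.$$

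Next let $(w_{k-1},v_k)$ be $(Y,0)$ for $k\le0$, $(X-Y,X)$ for $k=j$, and $(0,0)$ otherwise. Then $\tau y_0=-\alpha\omega Y$ and $y_j=(\alpha\beta)^jy_0+\tau X+\alpha\omega Y$. Hence

$$y_j-y_0\ge\tau X+2\alpha\omega Y=\Lambda Y.$$

Both trajectories are admissible, so Lemma 3 applies. □

The case $\sigma>\omega>1$ follows by reversing the unknowns and shifting by half a step.

Under the assumptions of Theorem 4, condition (3) reads $\varepsilon K<1-\alpha\beta$ and condition (4) reads $\varepsilon K\le1+\alpha\beta$. Moreover,

$$\rho(M_-)>1+2\beta-\alpha\beta^2>\frac K{1+\alpha\beta}.$$

Thus the global threshold for $\varepsilon$ lies strictly above the local bound of [3] and strictly below the exact local threshold.

### 3.3. The modified method

Consider systems of the form

$$f_i(x)=a_{ii}\big(\psi_i(x_i)-\varphi_i(x)\big),\qquad a_{ii}\ne0,\quad m\le\psi_i'\le M,\tag{14}$$

where $\varphi_i$ does not depend on $x_i$. The modified method of [3] replaces $\partial_if_i$ in (1), (2) by $a_{ii}$.

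The systems treated in [3] are $\sum_ja_{ij}x_j+g_i(x_i)=0$, with $|g_i'|\le\gamma$ and $|a_{ii}|\ge a$. They correspond to linear $\varphi$, with $m=1-\gamma/a$ and $M=1+\gamma/a$.

In this subsection $\mu$ ranges over the interval $1-\sigma[m,M]$, and $\nu$ over $1-\omega[m,M]$. We put $\alpha=\max|\mu|$ and $\beta=\max|\nu|$.

**Theorem 5.** *Let $\varphi(x)=(L+U)x$ in (14), and let $\alpha\beta<1$. Suppose there are positive vectors $X,Y$ such that, with $P=|L|Y$ and $Q=|U|X$,*

$$\begin{aligned}
|\omega|Q+\frac{|\omega+\sigma\nu|P+|\nu||\sigma+\omega\mu|Q}{1-|\mu\nu|}&<X,\\
|\sigma|P+\frac{|\sigma+\omega\mu|Q+|\mu||\omega+\sigma\nu|P}{1-|\mu\nu|}&<Y
\end{aligned}\tag{15}$$

*for the four pairs of endpoints $\mu,\nu$. Then the system has a unique solution, and the modified method converges to it for every $x^0$.*

*These assumptions hold whenever those of [3, Theorem 2] hold.*

*Proof.* Subtract consecutive iterations and use the mean value theorem. In each component, with $\mu,\nu$ depending on $i$ and $k$,

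$$\eta^k=\mu\xi^k+\sigma(d^k+e^k),\qquad\xi^{k+1}=\nu\eta^k+\omega(d^k+e^{k+1}).$$

With $r^k=\xi^k-\omega e^k$ and $\bar r^k=\eta^k-\sigma d^k$, this becomes (8), where

$$b=(\sigma+\omega\mu,\mu,\sigma,1),\qquad c=(\omega+\sigma\nu,\nu,\omega,1).\tag{16}$$

Since $\alpha\beta<1$, the contraction principle gives a nonnegative solution of

$$\bar R_i=\max_\mu\{|\sigma+\omega\mu|Q_i+|\mu|R_i\},\qquad R_i=\max_\nu\{|\omega+\sigma\nu|P_i+|\nu|\bar R_i\}.$$

By convexity, the maxima occur at endpoints. So $R_i$ and $\bar R_i$ are the $i$-th components of the two fractions in (15), for one pair of endpoints. As $H_i(p,q)\le|p|P_i+|q|Q_i$, the left sides of (10) are at most $|\omega|Q_i+R_i$ and $|\sigma|P_i+\bar R_i$. Lemma 1 shows that $x^k\to x$ and $y^k\to y$.

With $v_i=\varphi_i(y_{<i},x_{>i})$, the limits satisfy

$$y_i-x_i=-\sigma(\psi_i(x_i)-v_i)=\omega(\psi_i(y_i)-v_i).$$

If $y_i\ne x_i$, then $\theta=1/\sigma+1/\omega$ is a difference quotient of $\psi_i$, so it lies in $[m,M]$. But $(1-\sigma\theta)(1-\omega\theta)=1$, contradicting $\alpha\beta<1$. Thus $y=x$ and $F(x)=0$.

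If $z$ is the difference of two solutions, the constant sequences $\xi=\eta=z$, $d=Lz$, $e=Uz$ satisfy (7) and the same recursions. Lemma 1 gives $z=0$.

For the last assertion, the constants $\delta_1,\delta_2$ of [3, Theorem 2] are the norms of

$$T_1=(E-|\sigma||L|)^{-1}(\alpha E+|\sigma||U|),\qquad T_2=(E-|\omega||U|)^{-1}(\beta E+|\omega||L|).$$

That theorem assumes $\delta_1\delta_2<1$. Assume only $\rho(T_2T_1)<1$. The Neumann series then gives positive $X,Y$ with

$$Y=\alpha X+|\sigma|(P+Q)+\mathbf 1,\qquad X=\beta Y+|\omega|(P+Q)+\mathbf 1,$$

where $\mathbf 1=(1,\dots,1)^T$. In particular, $\alpha\beta<1$. The vectors $R=X-|\omega|Q$ and $\bar R=Y-|\sigma|P$ satisfy

$$|\sigma+\omega\mu|Q+|\mu|R<\bar R,\qquad|\omega+\sigma\nu|P+|\nu|\bar R<R.$$

Substituting each inequality into the other gives (15). □

Theorem 5 is only a sufficient condition. When $\varphi$ may be nonlinear, there is an exact result.

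**Theorem 6.** *Let $0<\varepsilon<m\le M$ and $\sigma=\omega\ge1/m$. The modified method converges globally for every $n$ and every system (14) with $\varepsilon$-Lipschitz $\varphi$ if and only if*

$$M\omega<2,\qquad\varepsilon M\omega^2\le1.$$

*Proof.* The map $\psi^{-1}\circ\varphi$ is a contraction, so there is a unique solution.

Assume both inequalities, and put $p=M\omega-1\in[0,1)$. The recursions (8), (16) remain valid, now with $\mu,\nu\in[-p,0]$. Thus $b_1=\omega(1-|\mu|)$ and $c_1=\omega(1-|\nu|)$, and (9) holds with

$$\bar R_i=\omega W_i,\qquad R_i=\omega\big((1-p)P_i+pW_i\big).$$

By (11), condition (a) of Lemma 2 holds with $W=\max(P,Q)$ and

$$G_1(Q,P)=\omega(1+p)W,\qquad G_2(Q,P)=\omega W+p\omega\big((1-p)P+pW\big).$$

Condition (b) holds with $X=Y=1$. For $p>0$ this follows from $\varepsilon\omega(1+p)\le1$, and for $p=0$ from $\varepsilon\omega=\varepsilon/M<1$. The limit is identified as in Theorem 5.

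For necessity, take $\psi_i(t)=Mt$ and $\varphi=M\hat\varphi$, where $\hat\varphi$ is $(\varepsilon/M)$-Lipschitz. The modified method is then the USSORN method for $x-\hat\varphi(x)$ with both parameters equal to $M\omega$. Theorem 3 with $\kappa=1$ requires $M\omega<2$ and $(\varepsilon/M)(M\omega)^2\le1$. □

## 4. Numerical example

Consider the example of [3]: the five-point matrix with diagonal entries $8$ and off-diagonal entries $-1$, together with a diagonal nonlinearity satisfying $|g_i'|\le\gamma<4$. We also allow arbitrary signs in the off-diagonal entries, so the matrix need not be symmetric. For $\sigma=\omega$, Theorem 3 of [3] gives

$$0<\omega<\frac{16}{12+\gamma}.$$

Apply Theorem 5 with $X=Y=\mathbf 1$, $m=1-\gamma/8$, $M=1+\gamma/8$ and $0<\omega<2/M$. Then $P_i,Q_i\le1/4$ and $|\mu|,|\nu|<1$. With $q=\max\{0,1-\omega m\}$,

$$1+\mu\le\frac{1+q}{1-q}(1-|\mu|),$$

and likewise for $\nu$. The left sides of (15) are therefore at most

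$$\frac\omega4\Big(1+\frac{1+q}{1-q}\Big)=\frac12\max\{\omega,1/m\}<1.$$

So the modified method converges globally for

$$0<\omega<\frac{16}{8+\gamma}.$$

This interval cannot be enlarged: for $g_i(t)=\gamma t$, the iteration matrix has determinant $(1-M\omega)^{2n}$.

For the class $\mathcal F(\varepsilon,1)$ and $\sigma=\omega$, the upper ends of the convergence intervals are as follows.

| $\varepsilon$ | Local, from [3] | Global, exact | Local, exact |
|---|---|---|---|
| 0.25 | 1.600 | 2.000 | 2.000 |
| 0.50 | 1.333 | 1.414 | 2.000 |
| 0.60 | 1.250 | 1.291 | 1.382 |
| 0.75 | 1.143 | 1.155 | 1.172 |

Finally, take $\sigma=1.2$ and $\omega=1.4$. The area of [3] gives local convergence for $\varepsilon<0.489\ldots$, and Theorem 1 gives it exactly for $\varepsilon\le0.574\ldots$. On $\mathcal F(\varepsilon,1)$, Theorem 4 gives global convergence for $\varepsilon\le0.538$ and a counterexample for $\varepsilon\ge0.542$.
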